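# The Worst-Case Cost of Ruling Out Causal Mechanisms under Direct Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters often dismiss candidate mechanisms because treatment barely moves the mediators on average. For one binary mediator, monotonicity justifies this practice. We ask how far the justification extends to $k$ binary mediators in a known causal order, with a binary outcome, when the direct effect of treatment on each mediator is monotone. Zero average effects still rule out an indirect effect. However, if each mediator may affect all later ones, ruling out a joint indirect effect of a fixed size at most one half takes on the order of $4^k$ subjects in the worst case. Adaptive designs that manipulate the mediators, using each subject once, do not improve this rate. If we instead assume that all structural errors are independent and randomize only the treatment, the worst-case sample size has order $(2^k/k)^{2/3}$. Both rates are sharp. With independent errors and manipulation together, order $k^2$ subjects suffice.

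## 1 Introduction

An experiment that finds an effect invites a second question about how the effect came about. A common response is to measure a battery of possible mediators and estimate the effect of treatment on each. Green, Ha and Bullock (2010) recommend this strategy as a cautious first step toward eliminating pathways. Its appeal is that it seems to need no assumptions about how the mediators affect the outcome.

Blackwell, Ma and Opacic (2024) call these analyses *intermediate outcome tests* (IOTs) and show that randomization alone does not support them. They also provide a repair. If treatment never lowers any unit's binary mediator, an assumption they call *monotonic mediator response* (MMR), then the indirect effect is no larger in magnitude than the average effect on the mediator. The value of this result lies in its stability. Experiments cannot show that an effect is exactly zero, so researchers need small effects on the mediator to imply small indirect effects.

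Their theory treats one mediator, while their applications involve several that may influence one another. In that setting monotonicity has two readings. It may restrict the total effect of treatment on each mediator, or only the direct effect, holding earlier mediators fixed. The readings coincide for one mediator. With several, the second, which we call *direct monotonicity*, is often the one that a substantive argument supports. An exhibit on state violence may push every visitor toward both anger and fear, even though anger displaces fear in some of them.

We show that direct monotonicity preserves the logic of falsification at a cost that can be exponential in the number $k$ of mediators. We first derive the sharp bound on the joint indirect effect given the IOTs, for any causal graph among the mediators. We then find the sample size needed by the best possible procedure, whether or not it is based on IOTs. Table 1 summarizes the results. For comparison, assuming MMR for every mediator gives a sample size of order $k^2$.

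| | Only treatment is randomized | Mediators can also be set |
|---|---|---|
| Confounding allowed | $\Theta(4^k)$ | $\Theta(4^k)$ |
| Independent errors | $\Theta\big((2^k/k)^{2/3}\big)$ | $O(k^2)$ |

*Table 1: Worst-case sample size for ruling out a joint indirect effect of fixed size $\varepsilon\le 1/2$ under direct monotonicity. All variables are binary, the causal order is known, each mediator may affect all later ones, and each subject is used once.*

Our main result is the lower-left entry. Its lower bound holds in populations with no confounding and with good overlap, where the indirect effect is point identified. Thus, the difficulty remains after we grant the assumptions that skeptics of mediation analysis usually reject.

These findings add to a literature on what experiments reveal about mechanisms. Glynn (2012) showed that heterogeneous responses can hide an indirect effect, and Imai, Tingley and Yamamoto (2013) studied designs that manipulate the mediator. Two more recent papers are closest to our setting. Gabriel, Sachs and Sjölander (2023) give sharp bounds for two ordered binary mediators without monotonicity. Kwon and Roth (2024) allow general restrictions on the response of a vector of mediators and test whether those mediators explain the entire effect. Our question is how many subjects it takes to show that they explain little of it.

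We also draw on work outside mediation analysis. Uhler et al. (2013) quantify how nearly canceling paths hinder causal discovery in Gaussian models. Testing equality of two arbitrary distributions on $2^k$ points, at a fixed separation, takes order $2^{2k/3}$ observations (Batu et al. 2013; Valiant 2011; Chan et al. 2014). We borrow from that literature the use of Poisson sample sizes and of heavy atoms that mask a signal. Its lower bounds do not carry over to monotone populations, and our rate is in fact smaller by a factor of $k^{2/3}$.

Section 2 presents an example, and Section 3 sets out notation and assumptions. Section 4 states the results, Section 5 illustrates their scale, and Section 6 concludes. All proofs are in the appendices.

## 2 A Motivating Example

Suppose that $k$ emotions form a causal path $M_1\to M_2\to\cdots\to M_k$. For each subject, treatment directly switches on one emotion. That emotion suppresses the next, and each later emotion follows its predecessor. If we read the emotions as binary digits, treatment adds one, turning $0111$ into $1000$ or $0101$ into $0110$.

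Let the untreated value be uniform on $\{0,\dots,2^k-2\}$, so that the treated value is uniform on $\{1,\dots,2^k-1\}$. The last digit changes for everyone. Let each subject's outcome be one exactly when that digit takes its treated value. Treatment then has an effect of one on the outcome, all of it transmitted through $M_k$. Yet the average effect on every mediator is $1/(2^k-1)$. With ten emotions, all ten IOTs have population values below 0.001.

No diagnostic for MMR can expose this example. The same observed distribution arises when a share $1/(2^k-1)$ of subjects moves from $0\cdots0$ to $1\cdots1$, nobody else moves, and treatment affects the outcome only directly. That population satisfies MMR for every mediator and has no indirect effect.

## 3 Multiple Mediators: Notation and Quantities of Interest

We observe a binary treatment $A$, binary mediators $M=(M_1,\dots,M_k)$, and a binary outcome $Y$ for units drawn independently from a population. We omit the unit subscript. A known graph $G$ records which mediators may directly affect which others, with arrows running from lower to higher indices. The *complete* graph has every such arrow and encodes only the causal order.

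Each unit has binary response functions $f_1,\dots,f_k$ and potential outcomes $Y(a,m)$. Its potential mediators are defined recursively by
$$M_j(a)=f_j\big(a,M_{\mathrm{pa}(j)}(a)\big),$$
where $\mathrm{pa}(j)$ denotes the parents of $j$ in $G$. The observed values are $M=M(A)$ and $Y=Y(A,M)$.

The IOTs target the average treatment effects on the mediators (ATMs),
$$\alpha_j=\mathbb E[M_j(1)-M_j(0)].$$
Our quantity of interest is the joint average natural indirect effect (ANIE),
$$\delta(a)=\mathbb E\big[Y(a,M(1))-Y(a,M(0))\big].$$
We call a unit a *mover* if $M(1)\ne M(0)$ and write $\pi$ for the share of movers. Only movers have indirect effects, so $|\delta(a)|\le\pi$.

### 3.1 Assumptions

We maintain two assumptions throughout.

**Assumption 1 (Randomization).** A unit's treatment is independent of its response functions and potential outcomes.

**Assumption 2 (Direct Monotonicity).** With probability one, $f_j(1,u)\ge f_j(0,u)$ for every $j$ and every value $u$ of its parents.

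Assumption 2 gives each arrow from treatment to a mediator a positive monotonic effect in the sense of VanderWeele and Robins (2010). It leaves the signs of the other arrows free. Where stated, we also remove all unmeasured confounding.

**Assumption 3 (Independent Errors).** The random functions $f_1,\dots,f_k$ and $Y(\cdot,\cdot)$ are mutually independent.

### 3.2 What does it mean to rule out a mechanism?

A procedure *rules out effects of size $\varepsilon$* in a class of populations if it reports "no mechanism"

1. with probability at least 0.95 whenever $\pi=0$, and
2. with probability at most 0.05 whenever $\max_a|\delta(a)|\ge\varepsilon$.

The *required sample size* is the smallest $n$ for which such a procedure exists. The first condition is modest, since the procedure has to dismiss the mediators only when treatment changes them for nobody. Our lower bounds use populations with $\delta(0)=\delta(1)$, so they also apply to either ANIE alone.

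We consider two kinds of design. In a *standard experiment*, independent fair coins assign treatment. In a *manipulation design*, the researcher assigns treatment to one new unit at a time, may set any of its mediators, and observes the remaining variables. Each choice may depend on everything observed so far.

## 4 The Limits of Intermediate Outcome Tests

### 4.1 Sharp bounds from a battery of IOTs

Let $\mathrm{de}(j)$ be the descendants of $j$ in $G$, excluding $j$ itself. Working backward from the last mediator, define
$$w_j=1+\sum_{l\in\mathrm{de}(j)}w_l,\qquad C=\sum_{j=1}^k w_j .$$
A *chain* is a nonempty sequence of mediators in which each is an ancestor of the next. The weight $w_j$ counts the chains that begin at $j$, and $C$ counts all chains. A graph with no arrows has $C=k$. Any graph containing the path $1\to\cdots\to k$ has $w_j=2^{k-j}$ and $C=2^k-1$.

**Proposition 1.** *Suppose that $\alpha$ is the ATM vector of some population with graph $G$ satisfying Assumption 2. Among such populations with this ATM vector, the possible values of $\delta(a)$ are exactly those with*
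$$|\delta(a)|\le\min\Big\{1,\ \sum_{j=1}^k w_j\alpha_j\Big\}.$$

For $k=1$, this is the ATM component of the bounds of Blackwell, Ma and Opacic (2024). For every $k$, zero ATMs imply a zero ANIE. But ATMs of only $1/C$ are compatible with an ANIE of one.

### 4.2 Can a better test or design help?

Proposition 1 uses only the ATMs. A researcher might hope to do better with the joint distribution of the data, or by experimenting on the mediators. The next result limits both hopes.

**Proposition 2.** *Let $0<\varepsilon<1$. Under Assumptions 1 and 2, the required sample size $N$ for a standard experiment with graph $G$ satisfies*
$$2.6\,(1-\varepsilon)\frac{C^2}{\varepsilon^2}\ \le\ N\ \le\ \Big\lceil 24\,\frac{C^2}{\varepsilon^2}\Big\rceil .$$
*A single IOT on the index $\sum_jw_jM_j$ achieves the upper bound. For the complete graph, the same bounds hold when all manipulation designs are allowed.*

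Assuming MMR for every mediator permits the same joint distributions of $M(0)$, $M(1)$ and $Y(\cdot,\cdot)$ as the graph with no arrows. It therefore requires order $k^2$ subjects. Adding the $k-1$ arrows of a single path raises the requirement to order $4^k$.

Why does manipulation fail? In our construction, the mediators are the answers to a sequence of threshold questions about a latent integer, and treatment raises that integer by one for the movers. A treated mover responds to every intervention exactly like a treated nonmover who started one step higher. Only the frequencies of the two extreme values carry information.

### 4.3 The cost without confounding

That construction relies on a latent variable shared by all the mediators and the outcome. Assumption 3 excludes it. Removing confounding changes the rate, but the rate remains exponential.

**Proposition 3.** *There are universal constants $c,c'>0$ with the following property. Let $k\ge1$ and $0<\varepsilon\le1/2$. Under Assumptions 1–3 and the complete graph, the required sample size $N$ for a standard experiment satisfies*
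$$c\Big(\frac{2^k}{k}\Big)^{2/3}\ \le\ N\ \le\ \frac{c'}{\varepsilon^{4}}\Big(\frac{2^k}{k}\Big)^{2/3}.$$
*The lower bound holds even if we also require $1/8\le\mathbb P(A=1\mid M)\le7/8$ almost surely.*

In this last class, the mediation formula identifies the ANIE (Imai, Keele and Yamamoto 2010). The obstacle is therefore entirely statistical.

The optimal test shows where the rate comes from. To examine the last $r$ mediators, it forms triples of one treated and two control units that agree on the first $k-r$. Finding enough matches takes order $2^{k-r}$ subjects. Within a triple, a rescaled index IOT guarantees a signal of order $2^{-r}$. We construct a bounded statistic that collects a signal of this size at each of the $r$ positions, so that order $4^r/r^2$ subjects detect it. Balancing the two requirements gives $(2^k/k)^{2/3}$.

For the lower bound, treatment acts only after a randomly chosen set of mediator histories, where it sets off the cascade of Section 2. The result is hard to see unless several subjects share such a history. We then add strata in which treatment moves nobody, but which reproduce the revealing coincidences often enough to mask them.

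### 4.4 Combining assumptions and design

Neither remedy removes the exponential cost alone. Together they do.

**Proposition 4.** *Let $0<\varepsilon<1$. Under Assumptions 1–3, for any graph, a manipulation design with $2\lceil24k^2/\varepsilon^2\rceil$ subjects rules out effects of size $\varepsilon$.*

The design copies part of a control subject's mediator history onto a new subject and then runs an IOT on the next mediator. Manipulation supplies the matches that a standard experiment must wait for, and independence makes the new subject a valid stand-in. The gain parallels that of conditional sampling in distribution testing (Canonne, Ron and Servedio 2015).

## 5 Numerical Illustrations

The applications in Blackwell, Ma and Opacic (2024) give a sense of scale. We use only their dimensions and effect sizes. The figures below are worst-case planning calculations and say nothing about the mechanisms actually at work in those studies.

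The prejudice-reduction study has four mediators and a total effect of 0.03. Suppose that a study of this kind had four ATMs of 0.002. MMR for every mediator would cap the joint ANIE at 0.008. Under direct monotonicity and the complete graph, the sharp bound is $(8+4+2+1)\times0.002=0.03$, the size of the whole effect.

The museum study has about 500 subjects and a total effect of 0.15. Consider eight emotions and $\varepsilon=0.15$. Under MMR for every emotion, Proposition 2 shows that 68,267 subjects suffice. Under direct monotonicity and the complete graph, every manipulation design needs more than six million.

## 6 Conclusion

With one binary mediator, monotonicity turns a small IOT into evidence against a mechanism. With many, the strength of that evidence depends on which effects are assumed monotone. Direct monotonicity and a causal order leave the worst-case sample size exponential, even with independent errors or with control over the mediators. Researchers who interpret a battery of null results should therefore say what they assume about how the mediators affect one another.

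Two questions remain open. Proposition 3 is sharp in $k$, but we have not determined its dependence on $\varepsilon$. We also do not know whether the quadratic rate in Proposition 4 is optimal.

## References

Batu, T., L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. 2013. "Testing Closeness of Discrete Distributions." *Journal of the ACM* 60(1).

Blackwell, M., R. Ma and A. Opacic. 2024. "Assumption Smuggling in Intermediate Outcome Tests of Causal Mechanisms." arXiv:2407.07072.

Canonne, C., D. Ron and R. Servedio. 2015. "Testing Probability Distributions Using Conditional Samples." *SIAM Journal on Computing* 44(3).

Chan, S.-O., I. Diakonikolas, G. Valiant and P. Valiant. 2014. "Optimal Algorithms for Testing Closeness of Discrete Distributions." *SODA*. arXiv:1308.3946.

Gabriel, E. E., M. C. Sachs and A. Sjölander. 2023. "Sharp Nonparametric Bounds for Decomposition Effects with Two Binary Mediators." *Journal of the American Statistical Association*. arXiv:2112.13632.

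Glynn, A. N. 2012. "The Product and Difference Fallacies for Indirect Effects." *American Journal of Political Science* 56(1).

Green, D. P., S. E. Ha and J. G. Bullock. 2010. "Enough Already about 'Black Box' Experiments." *Annals of the American Academy of Political and Social Science* 628.

Imai, K., L. Keele and T. Yamamoto. 2010. "Identification, Inference and Sensitivity Analysis for Causal Mediation Effects." *Statistical Science* 25(1).

Imai, K., D. Tingley and T. Yamamoto. 2013. "Experimental Designs for Identifying Causal Mechanisms." *Journal of the Royal Statistical Society A* 176(1).

Kwon, S. and J. Roth. 2024. "Testing Mechanisms." arXiv:2404.11739.

Uhler, C., G. Raskutti, P. Bühlmann and B. Yu. 2013. "Geometry of the Faithfulness Assumption in Causal Inference." *Annals of Statistics* 41(2).

Valiant, P. 2011. "Testing Symmetric Properties of Distributions." *SIAM Journal on Computing* 40(6).

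VanderWeele, T. J. and J. M. Robins. 2010. "Signed Directed Acyclic Graphs for Causal Inference." *Journal of the Royal Statistical Society B* 72(1).

# Appendices

## A Proof of Proposition 1

Let $S(m)=w\cdot m$, and let $\mathbf e_j$ be the $j$th unit vector. Define
$$d^j=\mathbf e_j-\sum_{l\in\mathrm{de}(j)}\mathbf e_l,\qquad\text{so that}\quad w\cdot d^j=1.$$

**Lemma 1.** *(a) Under Assumption 2, a mover's change $\Delta=M(1)-M(0)$ is a nonzero combination of the $d^j$ with nonnegative integer coefficients. In particular, $w\cdot\Delta\ge1$.*

*(b) Suppose $x\in\{0,1\}^k$ has $x_j=0$ and $x_l=1$ for all $l\in\mathrm{de}(j)$. Then some unit satisfying Assumption 2 has $M(0)=x$ and $M(1)=x+d^j$.*

*Proof.* (a) Let $J$ be the set of mediators that change but have no ancestor that changes. It is nonempty. The parents of each $j\in J$ are unchanged, so $\Delta_j=1$ by Assumption 2. Every other mediator that changes descends from a member of $J$, and no member of $J$ descends from another. Hence $\Delta-\sum_{j\in J}d^j$ has nonnegative integer entries. By downward induction, each $\mathbf e_j=d^j+\sum_{l\in\mathrm{de}(j)}\mathbf e_l$ is a nonnegative integer combination of $d^1,\dots,d^k$. This proves (a).

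(b) Set $f_j=a$, and set $f_l=x_l$ for $l\notin\{j\}\cup\mathrm{de}(j)$. Each $l\in\mathrm{de}(j)$ has a parent $p\in\{j\}\cup\mathrm{de}(j)$. Choose one, and set $f_l=1-m_j$ if $p=j$ and $f_l=m_p$ otherwise. Every descendant of $j$ then equals $1-a$. ∎

Part (a) gives $|\delta(a)|\le\pi\le\min\{1,w\cdot\alpha\}$. Taking expectations in (a) also gives $\alpha=\sum_j\lambda_jd^j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=w\cdot\alpha$.

For sharpness, put mass $\lambda_j$ on a unit with change $d^j$, which exists by (b). If $w\cdot\alpha\le1$, fill the remaining mass with units that have constant response functions. If $w\cdot\alpha>1$, compare this measure with the movers of any population that has ATM vector $\alpha$. Both measures integrate $\Delta$ to $\alpha$. The first has mass above one and the second has mass at most one, so some convex combination has mass exactly one.

In either case we obtain a population with ATM vector $\alpha$ and $\pi=\min\{1,w\cdot\alpha\}$. Give a fraction of its movers the outcome $Y(a,m)=\mathbf 1\{m=M(1)\}$, and give the rest $\mathbf 1\{m=M(0)\}$. Varying the fraction produces every ANIE in $[-\pi,\pi]$. ∎

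## B Proof of Proposition 2

**Upper bound.** The variable $(2A-1)(2S(M)-C)$ lies in $[-C,C]$ and has mean $w\cdot\alpha$. This mean is zero if $\pi=0$ and is at least $\varepsilon$ if $|\delta(a)|\ge\varepsilon$. Report "no mechanism" when the sample average is below $\varepsilon/2$. Hoeffding's inequality bounds each error probability by $\exp\{-n\varepsilon^2/(8C^2)\}$, which is below 0.05 when $n\ge24C^2/\varepsilon^2$.

**Lower bound.** Start from $x^0=0\cdots0$ and repeatedly apply Lemma 1(b) at the last zero coordinate. Each step raises $S$ by one, and the process stops only at $1\cdots1$. We obtain states $x^0,\dots,x^C$ with $S(x^t)=t$.

A unit of type $(T_0,T_1)$, where $T_1\in\{T_0,T_0+1\}$, has $M(a)=x^{T_a}$ and
$$Y(a,m)=\mathbf 1\{S(m)+a>T_a\}.$$
Its response functions are constant if $T_1=T_0$ and come from Lemma 1(b) otherwise. For a mover, $Y(a,m)=\mathbf 1\{S(m)>T_0\}$, so both of its indirect effects equal one. A unit's observed data are a function of $(A,T_A)$.

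Let $s=\varepsilon/C$ and define two populations.

- The *alternative* has mass $s$ on each type $(t,t+1)$ for $0\le t<C$, and mass $(1-\varepsilon)/2$ on each of $(0,0)$ and $(C,C)$. It has $\delta(0)=\delta(1)=\varepsilon$.
- The *null* has mass $s$ on each type $(t,t)$ for $0<t<C$, and mass $p=(1-\varepsilon+s)/2$ on each of $(0,0)$ and $(C,C)$. It has $\pi=0$.

For either $a$, the two laws of $T_a$ differ only at $0$ and $C$, by $\pm s/2$. The Kullback–Leibler divergence of the alternative from the null is at most the $\chi^2$ divergence, which is
$$\frac{2(s/2)^2}{p}\le\frac{s^2}{1-\varepsilon}.$$
By the chain rule, the divergence for $n$ units is at most $ns^2/(1-\varepsilon)$. This holds even if each treatment depends on earlier units. A successful procedure has an event with probability at most 0.05 under the alternative and at least 0.95 under the null. By data processing, the divergence is then at least $0.9\ln19>2.6$. Rearranging gives the bound.

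**Manipulation designs.** For the complete graph, $S(m)$ is the integer with binary digits $m$. Keep the types and outcomes above, but replace the response functions by
$$f_j(a,u)=\mathbf 1\{T_a\ge S(u10\cdots0)\},\qquad u\in\{0,1\}^{j-1}.$$
These satisfy Assumption 2 because $T_1\ge T_0$. Solving them recursively gives the binary digits of $T_a$, so the potential mediators and ANIEs are unchanged.

The entire functions $f_j(a,\cdot)$ and $Y(a,\cdot)$ now depend only on $(a,T_a)$. An observer who sees $(A,T_A)$ for each unit can therefore simulate any manipulation design, by the same rule in both populations. The divergence bound above applies to that observer. ∎

## C Upper Bounds under Independent Errors

We read binary strings as integers. Write $P_a$ for the law of $M(a)$, and $P_a(u)$ for the probability that $M(a)$ begins with the string $u$.

For a string $u$ of length $j-1$, let $q_a(u)=\mathbb P(f_j(a,u)=1)$ and $\theta(u)=q_1(u)-q_0(u)\ge0$. Say that a mover *splits at* $u$ if $u$ is the longest common prefix of $M(0)$ and $M(1)$. By Assumption 2, $M(0)$ then begins with $u0$ and $M(1)$ begins with $u1$. Let $\mu(u)$ be the share of units that split at $u$. Then $\sum_u\mu(u)=\pi$, and Assumptions 2 and 3 give
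$$\mu(u)=\theta(u)\,\mathbb P\big(M(0)\text{ and }M(1)\text{ both begin with }u\big)\le\theta(u)\min_aP_a(u).\tag{1}$$

### C.1 A statistic for matched triples

For distinct $x,y\in\{0,1\}^r$ that first differ at position $\ell$, let
$$\phi(x,y)=\frac{x\bmod 2^{r-\ell}}{2^{r-\ell}}\in[0,1),$$
and set $\phi(x,x)=0$. Define
$$h(x,x',y)=\phi(x,y)-\phi(x',y)+2\,\mathrm{sgn}(x-y),\qquad\text{so that}\quad|h|\le3.$$

**Lemma 2.** *Consider $r$ mediators satisfying Assumptions 2 and 3. Draw $x\sim P_1$ and $x',y\sim P_0$ independently. Then $\mathbb E h\ge r2^{-r}\pi^2$, and $\mathbb Eh=0$ if $\pi=0$.*

*Proof.* If $\pi=0$, then $P_0=P_1$ and $\mathbb Eh=0$ by symmetry. In general, sum over the longest common prefix of $x$ and $y$. Since $P_a(u1)=P_a(u)q_a(u)$, inequality (1) gives
$$\mathbb E\,\mathrm{sgn}(x-y)=\sum_uP_1(u)P_0(u)\theta(u)\ \ge\ \sum_u\mu(u)P_0(u).\tag{2}$$

By linearity, we may evaluate the two $\phi$ terms at $x=M(1)$ and $x'=M(0)$ for a single unit that is independent of $y$. Nonmovers contribute zero. For a mover that splits at $u$, there are two cases.

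- If $y$ first departs from $u$ at position $\ell$, then the $\phi$ terms differ by $(M(1)-M(0))/2^{r-\ell}\ge2^{\ell-r}$. In this case set $\psi=2^{\ell-r}$.
- If $y$ begins with $u$, their difference is at least $-1$. In this case set $\psi=1$.

The second case has total probability $\sum_u\mu(u)P_0(u)$. Adding twice (2) therefore gives $\mathbb Eh\ge\mathbb E[\psi\,\mathbf 1\{\text{mover}\}]$. In both cases, summing a geometric series shows that
$$\psi\ \ge\ 2^{-r}\sum_{i=0}^{r-1}2^i\,\mathbf 1\{y\text{ and }M(0)\text{ share their first }i\text{ digits}\}.$$

Let $g(v)$ be the share of units that are movers and whose $M(0)$ begins with $v$. Then $g(v)\le P_0(v)$, and $g$ sums to $\pi$ over the $2^i$ strings of length $i$. By the Cauchy–Schwarz inequality,
$$\mathbb Eh\ \ge\ 2^{-r}\sum_{i=0}^{r-1}2^i\sum_{|v|=i}g(v)P_0(v)\ \ge\ 2^{-r}\sum_{i=0}^{r-1}2^i\sum_{|v|=i}g(v)^2\ \ge\ r2^{-r}\pi^2.\qquad∎$$

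### C.2 The upper bound in Proposition 3

Let
$$\Gamma=(2^k/k)^{2/3},\qquad R=\big\lceil(k+2\log_2k)/3\big\rceil .$$
Then $k/3\le R\le k$. Starting from the end, divide the mediators into at most three consecutive groups of length $R$, allowing the earliest to be shorter. Consider a group of length $r$ preceded by $L$ mediators. We have $L\le k-R$, and $4^r/r^2$ is nondecreasing on the positive integers, so
$$2^L\le\Gamma,\qquad 4^r/r^2\le4^R/R^2\le36\Gamma.\tag{3}$$

**The test.** For each $b\in\{0,1\}^L$, let $n_{ab}$ count the units with treatment $a$ and prefix $b$. Using their order in the sample, form $K_b=\min\{n_{1b},\lfloor n_{0b}/2\rfloor\}$ disjoint triples of one treated and two control units. Let $Z$ be the sum of $h$ over all triples, applied to the group's $r$ digits. Report "no mechanism" if $Z\le14\sqrt n$ for every group.

**Conditional moments.** Fixing the prefix at $b$ defines a system of $r$ mediators that satisfies Assumptions 2 and 3. Let $\pi_b$ be its share of movers. Condition on all treatments and length-$L$ prefixes. By Assumption 3, the units' group digits are then independent draws from the appropriate arms of these systems. Thus $Z$ has conditional variance at most $3n$. By Lemma 2, its conditional mean is at least
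$$r2^{-r}\sum_bK_b\pi_b^2 .$$
By Chebyshev's inequality, $Z$ deviates from its conditional mean by $14\sqrt n$ or more with probability at most $3/196$.

Let $\nu(b)$ be the probability that both $M(0)$ and $M(1)$ begin with $b$. By independence, $\sum_b\nu(b)\pi_b$ is the share of units whose first changed mediator lies in the group.

**When $\pi=0$.** Every prefix that can occur has $\nu(b)>0$, and hence $\pi_b=0$. All conditional means vanish, so the error probability is at most $9/196<0.05$.

**When $\max_a|\delta(a)|\ge\varepsilon$.** Some group has $\sum_b\nu(b)\pi_b\ge\varepsilon/3$. Since $\sum_b\nu(b)\le1$, it also has $\sum_b\nu(b)\pi_b^2\ge\varepsilon^2/9$. For that group, let $D=\sum_{a,b}|n_{ab}-\mathbb En_{ab}|$. Because $K_b\ge(\min_an_{ab}-1)/2$ and $\mathbb En_{ab}\ge n\nu(b)/2$,
$$\sum_bK_b\pi_b^2\ \ge\ \frac{n\varepsilon^2}{36}-\frac D2-\frac{2^L}2 .$$

We have $\mathbb ED\le\sum_{a,b}\sqrt{\mathbb En_{ab}}\le\sqrt{2^{L+1}n}$. By Markov's inequality and (3), $D\le100\sqrt{2\Gamma n}$ with probability at least 0.99. Take $n\ge c_0\Gamma/\varepsilon^4$ for a sufficiently large universal $c_0$. On this event the last display is at least $n\varepsilon^2/72$. By (3), the conditional mean of $Z$ is then at least
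$$\frac{n\varepsilon^2}{432\sqrt\Gamma}\ \ge\ \frac{\sqrt{c_0n}}{432}\ \ge\ 28\sqrt n .$$
The error probability is at most $0.01+3/196<0.05$. ∎

### C.3 Proof of Proposition 4

Every graph is a special case of the complete graph. Observe a control unit and choose $J$ uniformly from $\{1,\dots,k\}$. Assign a second unit's treatment by a fair coin, and set its first $J-1$ mediators to those of the control unit. For the second unit, record $(2A-1)(2M_J-1)\in\{-1,1\}$.

This variable has mean $k^{-1}\sum_uP_0(u)\theta(u)$, which is at least $\pi/k$ by (1). If $\pi=0$, the equality in (1) gives $P_0(u)\theta(u)=\mu(u)=0$, so the mean is zero. Average over $\lceil24k^2/\varepsilon^2\rceil$ independent pairs, and report "no mechanism" if the average is below $\varepsilon/(2k)$. Hoeffding's inequality bounds both errors by $e^{-3}<0.05$. ∎

## D The Lower Bound under Independent Errors

We construct two random populations whose samples are hard to distinguish. The first always has $\pi=0$. The second has both ANIEs at least $1/2$ with high probability.

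### D.1 A random tree

Fix $r\ge1$. For $0\le d<r$, independently *mark* each binary string of length $d$ with probability
$$\kappa_d=\frac{2^d}{2^r-2^d}\le2^{d+1-r}.$$
Note that $\kappa_{r-1}=1$. Given the marks, start at the empty string and append fair bits until reaching the first marked string $v$. Let $Q_1$ be the law of the length-$r$ string $v10\cdots0$, and let $Q_0$ be the law of $v01\cdots1$.

**Lemma 3.** *Fix $y_1,\dots,y_t\in\{0,1\}$. Draw the marks once, and then draw $x_i\sim Q_{y_i}$ independently. Averaged over the marks, the law of $(x_1,\dots,x_t)$ is within total variation distance $2t^2r2^{-r}$ of $t$ independent uniform strings.*

*Proof.* First give each draw its own independent marking. A walk stops at length $d$ with probability
$$\kappa_d\prod_{i<d}(1-\kappa_i)=\kappa_d\,\frac{2^r-2^d}{2^r-1}=\frac{2^d}{2^r-1}.$$
Hence $v$ is uniform on the $2^r-1$ strings of length below $r$. Both $v\mapsto v10\cdots0$ and $v\mapsto v01\cdots1$ are injective. Each draw is therefore within distance $2^{-r}$ of uniform, and the $t$ independent draws are jointly within $t2^{-r}$.

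We now couple these draws to draws from a shared marking. Let $V_i\in\{0,1\}^{r-1}$ supply the fair bits for walk $i$. Give a string $v$ its shared mark from marking $i$, where $i$ is the least index such that $V_i$ begins with $v$. If there is no such index, use marking 1. Conditional on $V_1,\dots,V_t$, the shared marks are independent with the required probabilities. The shared marking thus has the correct law and is independent of the $V_i$.

Every walk stops at the same place in both constructions, unless two strings $V_i$ and $V_{i'}$ share a prefix that is marked in marking $i$ or $i'$. That event has probability at most
$$\binom t2\sum_{d=0}^{r-1}2^{-d}\cdot2\kappa_d\ \le\ 2t(t-1)r2^{-r}.$$
Adding $t2^{-r}$ proves the lemma. ∎

### D.2 From trees to populations

Let $r<k$. The first $k-r$ mediators define $B=2^{k-r}$ *blocks*. Each block $b$ receives a weight $\lambda_b\ge1$ and two laws $Q^b_0,Q^b_1$ for the last $r$ mediators. In a *signal* block, $\lambda_b=1$ and the laws come from a marked tree. In every other block, $Q_0^b=Q_1^b$. Let $\Lambda=\sum_b\lambda_b$.

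Each fixed specification defines a population as follows. Draw independent uniform variables $U_1,\dots,U_k,U_Y$ on $[0,1]$, and set $f_j(a,u)=\mathbf 1\{U_j\le q_a(u)\}$. The probabilities $q_a(u)$ and the outcome are given by three rules.

- For the first $k-r$ mediators, use the conditional probabilities of the law $\lambda_b/\Lambda$, for both values of $a$.
- In a nonsignal block, use the conditional probabilities of $Q_0^b$, for both values of $a$, taking $1/2$ where they are undefined. Set $Y(a,m)=\mathbf 1\{U_Y\le1/8+3a/4\}$.
- In a signal block, use $1/2$ until the first marked string is reached. Use $1/8+3a/4$ for the next digit, and make all later digits equal to its complement. Let $Y(a,m)$ be the digit of $m$ that immediately follows the first marked string.

Assumptions 2 and 3 hold by construction. Only units in signal blocks move. If $\sigma$ is the share of units in signal blocks, then
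$$\delta(0)=\delta(1)=\pi=3\sigma/4.\tag{4}$$

The observed data have a simple description. Treatment is a fair coin, and $Y=A$ with probability $7/8$. The block is independent of $(A,Y)$. Given $(A,Y)$ and block $b$, the last $r$ digits have law $Q^b_Y$. It follows that $Y$ is a fair coin and that $A=Y$ with probability $7/8$ given $(M,Y)$. This establishes the overlap condition in Proposition 3. It also lets us simulate $A$ from $(M,Y)$ without knowing the population.

Now draw a Poisson($\Lambda$) number of units. Record for each block its *table* $z=(z_{yx})$ of counts by outcome $y$ and final digits $x$, and write $|z|$ for the total. Given the specification, all counts are independent Poisson variables with means $\lambda_bQ_y^b(x)/2$.

### D.3 Masking the remaining signal

A *plain* block has weight one and $Q_0=Q_1$ uniform. Let $F_0$ be the law of its table. Let $F_1$ be the law of a signal block's table, averaged over the marks. Under both laws the total is Poisson(1) and the outcomes are independent fair coins. Lemma 3 therefore gives
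$$\sum_{|z|=t}|F_1(z)-F_0(z)|\le\frac{4t^2r2^{-r}}{t!}.$$
Define
$$c_1=4\sum_{t\ge1}\frac{t^3(2e)^t}{t!}<\infty,\qquad\eta=c_1r2^{-r},\qquad\omega(z)=\frac{(2e)^{|z|}\,|F_1(z)-F_0(z)|}{\eta}.$$
Then $\omega$ vanishes on the empty table, and $\sum_z|z|\,\omega(z)\le1$. In particular, $\sum_z\omega(z)\le1$ and $\sum_z|F_1(z)-F_0(z)|\le\eta$.

A *decoy* block is drawn as follows. With probability $\omega(z)$, it has weight $|z|$ and
$$Q_0(x)=Q_1(x)=(z_{0x}+z_{1x})/|z|.$$
With the remaining probability it is plain. Its weight is at least one and has expectation at most two.

The decoy built from $z$ has Poisson means $(z_{0x}+z_{1x})/2\ge z_{yx}/2$. It reproduces the table $z$ with probability at least
$$e^{-|z|}\prod_{y,x}\frac{(z_{yx}/2)^{z_{yx}}}{z_{yx}!}\ \ge\ (2e)^{-|z|}.$$
Hence the law $W$ of a decoy's table satisfies
$$W(z)\ge|F_1(z)-F_0(z)|/\eta.\tag{5}$$

### D.4 Completing the proof of Proposition 3

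Under both hypotheses, specify the blocks independently, making each a decoy with probability 0.01. Under the null, the other blocks are plain. Under the alternative, they are signal blocks with independent markings.

Every null population has $\pi=0$. Under the alternative, the total decoy weight has expectation at most $B/50$, so it is at most $B/3$ with probability at least 0.94. On that event there are at most $B/3$ decoys and at least $2B/3$ signal blocks. Then $\sigma\ge2/3$, and (4) gives $\delta(0)=\delta(1)\ge1/2\ge\varepsilon$.

Averaged over the specification, the $B$ tables are independent. Their common law is $H_0=0.99F_0+0.01W$ under the null and $H_1=0.99F_1+0.01W$ under the alternative. By (5),
$$\chi^2(H_1\Vert H_0)\le100\sum_{z:F_1(z)\ne F_0(z)}\frac{(F_1(z)-F_0(z))^2}{W(z)}\le100\eta\sum_z|F_1(z)-F_0(z)|\le100\eta^2 .$$
The Kullback–Leibler divergence between the full collections of tables is thus at most $100c_1^2r^22^{k-3r}$.

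Choose a universal integer $c_2\ge0$ with $100c_1^28^{-c_2}\le1/2$, and set $r=R+c_2$, with $R$ and $\Gamma$ as in Appendix C.2. For all sufficiently large $k$ we have $r<k$. Since $2^{k-3R}\le k^{-2}$, the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is also at most $1/2$. Moreover, $B\ge2^{-c_2-1}\Gamma$.

Suppose a procedure succeeds with $n\le B/2$ units. Given the tables, shuffle the units uniformly, simulate their treatments, and run the procedure on the first $n$. If there are fewer than $n$ units, make no report. Conditional on the specification and on having enough units, the procedure receives a standard experiment of size $n$. Because $\Lambda\ge B$, Chebyshev's inequality bounds the probability of too few units by $4/B$.

The report "no mechanism" therefore has probability at least $0.95-4/B$ under the null. Under the alternative it has probability at most $0.05+0.06$. For large $k$ the difference exceeds $1/2$, which is a contradiction. Hence
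$$N>B/2\ge2^{-c_2-2}\,(2^k/k)^{2/3}$$
for all sufficiently large $k$. Since $N\ge1$, reducing the constant covers the finitely many remaining values of $k$. ∎
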